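# HOW FAST CAN SHADOW PRICES GROW IN GENERALIZED LINEAR PROGRAMMING WITHOUT LOSS OF CONVERGENCE?

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Dantzig [2] and Magnanti, Shapiro and Wagner [8] proved that generalized linear programming solves the dual of a mathematical programming problem whenever its shadow prices have a bounded subsequence. Gugenheim and Shapiro [5] studied the method in the absence of a constraint qualification. They analyzed the case of a single non-negative constraint function, and gave an example in which the prices tend to infinity and the master values stay above the dual value. The prices in that example grow doubly exponentially. The other convergence theorems for the unmodified method that we know of, such as those derived from cutting plane theory [4, 7], also rely on bounded iterates or limit points.

The purpose of this paper is to determine how far the boundedness hypothesis can be relaxed. For each number $m$ of constraints, we find all non-decreasing sequences $\{M_K\}$ such that the bound $M_K$ on the $K$th price vector guarantees convergence.

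Suppose first that all constraint functions are non-negative, or that $m\le2$. Then convergence is guaranteed if and only if

$$\sum_{k=1}^\infty \frac1{\mu_k}=\infty,\qquad\text{where}\quad \mu_k=\inf_{q\ge k}\,(M_{q^m})^{1/q}. \tag{Q}$$

For instance, with $k=\lceil K^{1/m}\rceil$, the bound $(k\log (k+2))^k$ suffices, and the bound $(k\log^{1+\epsilon}(k+2))^k$ does not suffice for any $\epsilon>0$. Sufficiency holds for every choice of optimal prices. Necessity holds already for convex problems in which the optimal price vector of least sum is always chosen, as it is in [5] for $m=1$. For $m\ge3$ constraints of arbitrary sign and arbitrary optimal prices, the answer is different: convergence is guaranteed if and only if $\liminf_K M_K/K^{2/(m-2)}=0$.

Condition (Q) is the series test of the Denjoy–Carleman theorem [6, Section 1.3], applied to the subsequence $\{M_{k^m}\}$. We do not use that theorem, and no smoothness of the data is involved. The closest quantitative work we know concerns Newton's method for fractional programming, which is the iteration used in [5] when $m=1$. Radzik [10] gives logarithmic iteration bounds for it, and one of his arguments is adapted in section 5.

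## 2. Review

The primal problem is

$$v=\min\{f(x)\mid g(x)\le0,\ x\in X\}, \tag{P}$$

where $X$ is a non-empty compact subset of a Euclidean space, and $f:X\to R$ and $g:X\to R^m$ are continuous. Let $L(u,x)=f(x)+ug(x)$ and $L(u)=\min_{x\in X}L(u,x)$. The dual value is $d=\sup_{u\ge0}L(u)\le v$.

At iteration $K$, generalized linear programming solves the master problem

$$d^K=\max\{w\mid w\le L(u,x)\text{ for all }x\in X_K,\ u\ge0\}.$$

The initial set $X_1\subseteq X$ is finite and is such that $d^1$ is finite. The method selects an optimal $u^K$ and stops if $L(u^K)=d^K$. Otherwise, it adds a minimizer $x^{K+1}$ of $L(u^K,\cdot)$ to $X_K$. No point is ever dropped.

We have $L(u^K)\le d\le d^K$. Let $d^\infty=\inf_K d^K$. We say that a run *fails* if

$$\delta=d^\infty-\sup_K L(u^K)>0.$$

A failing run is infinite. In any other run, the master values and the best Lagrangean bounds both reach or converge to $d$.

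**Theorem 1** (Dantzig [2], Magnanti, Shapiro and Wagner [8]): If $\{u^K\}$ has a limit point $u^*$, then $d^\infty=d=L(u^*)$.

We write $|u|=\sum_i|u_i|$ and $\|u\|=\max_i|u_i|$. Throughout, $1\le M_1\le M_2\le\cdots$, and a run *obeys the bound* if $|u^K|\le M_K$ at every iteration. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, may depend on the problem and the run, and may change from line to line.

Consider a failing run, and put

$$f_j=f(x^{j+1}),\qquad g^j=g(x^{j+1}),\qquad E_j=u^jg^j,\qquad B=1+\max_X f-\min_X f.$$

Thus $L(u^j)=f_j+E_j$. By linear programming duality, each $d^K$ is a convex combination of values of $f$. Hence $|d^\infty-f_j|\le B$ and $E_j\le B$. Feasibility in the master problems gives

$$u^lg^j\ \ge\ d^\infty-f_j\ \ge\ E_j+\delta\qquad\text{for }j<l, \tag{1}$$

and the minimizing property of $x^{j+1}$ gives

$$f_l+u^jg^l\ \ge\ f_j+E_j\qquad\text{for all }j,l. \tag{2}$$

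Since $g$ is bounded, (1) shows that the distances between the prices are bounded away from zero. In particular, $|u^K|\to\infty$.

Finally, let $N(n)$ be the number of indices $j$ with $|u^j|\le e^n$, and let

$$\Psi(n)=\max\{L(u)\mid u\ge0,\ |u|\le e^n\}.$$

The function $\Psi$ is non-decreasing on the real line, and its total increase is at most $B$.

## 3. Solution of the Non-Negative Constraint Case

In this section we consider problems with $g(x)\ge0$ for all $x\in X$. This extends the setting of [5, section 3] to $m$ constraints.

**Theorem 2**: For every $m\ge1$, the following properties are equivalent.

(a) Condition (Q) holds.

(b) On problems with $m$ non-negative constraint functions, no run that obeys the bound fails.

(c) Among these problems, consider those with $X$ convex and $f,g$ linear. Every run that starts from one feasible point, always selects an optimal price minimizing $|u|$, and obeys the bound, satisfies $d^\infty=d$.

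Clearly (b) implies (c), and section 4 shows that (c) implies (a). To prove that (a) implies (b), we count the prices of a failing run on a logarithmic scale. The idea is that a small $E_j$ forces the other prices to be far from $u^j$, while the numbers $E_j$ have a bounded sum along suitably spaced increasing chains. We isolate the properties needed, since they will be used again in section 5.

We say that a failing run *can be labeled* if the following holds for all large real $n$, with constants independent of $n$. After $O(n^{m-1}\log n)$ of the indices with $|u^j|\le e^n$ are discarded, the others can be given labels $y^j\in[0,n]^m$ such that:

(i) any unit cube contains the labels of at most $C$ indices;

(ii) if $j\ne l$ and $r=\|y^j-y^l\|\le2\log n$, then $\max\{E_j,E_l\}\ge ce^{-r}$;

(iii) if $y^l_i\ge y^j_i+3\log n$ for all $i$, then $u^jg^l\le Cn^{-3}$;

(iv) $\|g^j\|\le C\exp(-\min_i y_i^j)$.

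**Lemma 1**: A failing run with $g^j\ge0$ for all $j$ can be labeled.

Proof: Let $z^j_i=\log(1+u^j_i)$. If $j<l$ and $r=\|z^j-z^l\|$, then (1) gives

$$\delta\le(u^l-u^j)g^j\le(e^r-1)(E_j+|g^j|).$$

Hence the distances between the points $z^j$ are bounded away from zero. It follows that only $O(n^{m-1})$ indices with $|u^j|\le e^n$ have a component $u_i^j<1$. Discard these, and set $y^j_i=\log u^j_i$ for the others.

Property (i) holds because $\|y^j-z^j\|\le\log 2$. For (ii), take $j<l$; then $\delta\le u^lg^j\le e^rE_j$. Under the hypothesis of (iii), we have $u^jg^l\le n^{-3}E_l\le Bn^{-3}$. Finally, $\|g^j\|\min_i u^j_i\le E_j\le B$, which is (iv). ||

**Lemma 2**: Suppose a failing run can be labeled. Put

$$\kappa=\frac n{\log n},\qquad \eta(n)=\frac1{\log^2n}+\int_0^1\big(\Psi(n)-\Psi(\theta n/2)\big)\,d\theta.$$

Then, for all large $n$,

$$N(n)^{1/m}\,\log\frac{\kappa}{\eta(n)}\ \le\ n+C\kappa. \tag{3}$$

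Proof: Let $b=\log n$.

*Step 1: summation along chains.* Partition $R^m$ into half-open cubes of side $b$, called cells, indexed in the natural way by integer vectors. Two cells belong to the same chain if their indices differ by an integer multiple of $(4,\dots,4)$. The cells meeting $[0,n]^m$ form $O(\kappa^{m-1})$ chains, each with $O(\kappa)$ such cells.

Let $0\le h\le n$. Let $S$ be a set of labeled indices, at most one per cell, with $\min_i y_i^j\ge h$ for all $j\in S$. Order the members of $S$ in one chain by increasing labels.

- If $l$ follows $j$, then (2) and (iii) give $E_j\le f_l-f_j+Cn^{-3}$.
- The last member satisfies $f_j+E_j=L(u^j)\le\Psi(n)$.
- The first member satisfies $f_j\ge\Psi(h-3b)-Cn^{-3}$, by (iv) and the inequality $f_j\ge L(u)-ug^j$.

Adding these inequalities over all chains, we obtain

$$\sum_{j\in S}E_j\le C\kappa^{m-1}\big(\Psi(n)-\Psi(h-3b)+n^{-2}\big). \tag{4}$$

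*Step 2: removal of exceptional indices.* By (4) with $h=0$, only $O(\kappa^{m-1}\sqrt n)$ cells contain the label of an index with $E_j\ge n^{-1/2}$. Discard all such indices, and also those with $\min_i y^j_i<\sqrt n$. By (i), the total number discarded, including the unlabeled indices, is $O(n^{m-1/2}b)$.

Let $J$ be the set of remaining indices. By (ii), their labels are at least $b/3$ apart for large $n$. Each cell therefore contains $O(1)$ of them, and $|J|=O(\kappa^m)$.

For $j\in J$, put $w_j=\min_i y^j_i/n$, so that $n^{-1/2}\le w_j\le1$. For every $\theta\in(0,1]$, counting cells shows that $O(\theta\kappa^m)$ of these indices have $w_j\le\theta$. Integration with respect to $d\theta/\theta$ gives

$$\sum_{j\in J}\log(1/w_j)=O(\kappa^m). \tag{5}$$

Let $E_j^+=\max\{E_j,0\}$. Among the indices in $J$ with $w_j\ge\theta$ and $E_j>0$, choose in each cell one with the largest $E_j$. Apply (4) to them with $h=\max\{\theta n,\sqrt n\}$. Since $h-3b\ge\theta n/2$, we get

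$$\sum_{j\in J,\ w_j\ge\theta}E_j^+\le C\kappa^{m-1}\big(\Psi(n)-\Psi(\theta n/2)+n^{-2}\big).$$

Integration with respect to $d\theta$ gives

$$\sum_{j\in J}w_jE_j^+\le C\kappa^{m-1}\eta(n). \tag{6}$$

The weights $w_j$ play the same role as those in the usual proof of Carleman's inequality.

*Step 3: packing.* Put $\sigma=\log(\kappa/\eta(n))$. Since $b^{-2}\le\eta(n)\le B+1$, we have $\sigma/b\to1$. For $j\in J$, let $\rho_j$ be the smaller of $\sigma$ and the distance, in the norm $\|\cdot\|$, from $y^j$ to the nearest other label of $J$.

If $j,l\in J$ and $\|y^l-y^j\|\le\sigma$, then $w_j\le2w_l$. Thus (ii) implies

$$w_je^{\sigma-\rho_j}\le1+Ce^\sigma\sum_{l\in J,\ \|y^l-y^j\|\le\sigma}w_lE_l^+.$$

Each $l$ occurs on the right for $O(1)$ indices $j$. By (6), the sum of the left sides is therefore $O(\kappa^m)$. Also,

$$\sigma-\rho_j=\log(w_je^{\sigma-\rho_j})+\log(1/w_j)\le w_je^{\sigma-\rho_j}+\log(1/w_j).$$

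Together with (5), this gives $\sum_{j\in J}(\sigma-\rho_j)=O(\kappa^m)$.

The open cubes with centers $y^j$ and sides $\rho_j$ are disjoint, and lie in a cube of side $n+\sigma$. Consequently,

$$|J|\sigma^m\le\sum_{j\in J}\rho_j^m+m\sigma^{m-1}\sum_{j\in J}(\sigma-\rho_j)\le n^m\big(1+O(1/b)\big).$$

Restoring the discarded indices adds only $O(n^{m-1/2}b^{m+1})$ to the left side. Taking $m$th roots proves (3). ||

**Lemma 3**: If a failing run can be labeled and obeys the bound, then (Q) does not hold.

Proof: Take $n=\log M_{q^m}$, which tends to infinity with $q$. Since $N(n)\ge q^m$, Lemma 2 gives, for large $q$,

$$q\log(\kappa/\eta(n))\le n+C\kappa. \tag{7}$$

In particular, $q\le2\kappa\le n$. Let $p$ be the integer with $2^p\le q<2^{p+1}$. There are two cases.

- If $\kappa\ge3q$, then $n/q\ge3\log n\ge3\log q$, so that $e^{-n/q}\le q^{-3}$.
- If $\kappa<3q$, then (7) gives $e^{-n/q}\le C\eta(n)/q$. Moreover, $q/2\le n/\log n<3q$ implies $p2^p/A\le n\le Ap2^p$ for a constant $A\ge1$.

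In both cases $(M_{q^m})^{-1/q}=e^{-n/q}\le C2^{-p}\eta_p$, where

$$\eta_p=\frac1{p^2}+\int_0^1\Big(\Psi(Ap2^p)-\Psi\big(\theta p2^p/(2A)\big)\Big)d\theta.$$

Fix $\theta$ and let $r=\lceil\log_2(2A^2/\theta)\rceil$. The intervals $[\theta p2^p/(2A),\,Ap2^p]$, for $p$ in one residue class modulo $r$, do not overlap. The integrands therefore sum over $p$ to at most $Br$, which is an integrable function of $\theta$. Hence $\sum_p\eta_p<\infty$.

For large $k$ we now have

$$\frac1{\mu_k}=\sup_{q\ge k}\,(M_{q^m})^{-1/q}\le C\sum_{p:\ 2^{p+1}>k}2^{-p}\eta_p.$$

The sum of the right sides over $k$ is at most $2C\sum_p\eta_p<\infty$. ||

Lemmas 1 and 3 prove that (a) implies (b) in Theorem 2.

## 4. A Counter Example

Suppose that $\sum_k1/\mu_k<\infty$. We construct a problem contradicting (c). Its prices visit every point of an $m$-dimensional grid, up to a bounded factor in each coordinate. The passage between staircases in a grid and polyhedra with widely spaced coefficients is familiar from the theory of monomial ideals [1].

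**The scales.** Put $R=4m$. Choose $A\ge R^m$ so large that $\sum_{k\ge1}1/\max\{\mu_k,A\}\le1/(8m)$, and define

$$a_k=a_0\prod_{q=1}^k\max\{\mu_q,A\},\qquad \epsilon_k=\frac{a_k}{a_{k+1}}\qquad(k\ge0).$$

Thus $\sum_{k\ge0}\epsilon_k\le1/(8m)$. The sequence $\{\mu_k\}$ is non-decreasing and tends to infinity. We can therefore take $a_0>0$ so small that

$$2a_k\le\mu_1\cdots\mu_k\le\mu_k^k\le M_{k^m}\qquad(k\ge1). \tag{8}$$

For $i=1,\dots,m$, let $s_i(0)=0$, and $s_i(k)=R^{i-m}a_k$ for $k\ge1$. We call the positive numbers $s_i(k)$ the scales. Any two of them differ by a factor of at least $R$, so each scale exceeds the sum of all smaller ones.

Order the non-negative integer vectors $\alpha=(\alpha_1,\dots,\alpha_m)$ by increasing weight $\sum_i s_i(\alpha_i)$. The weights are distinct, and $\beta$ precedes $\alpha$ exactly when the largest scale used by just one of them is used by $\alpha$. The first $k^m$ vectors are those with all components less than $k$. If $k^m<K\le(k+1)^m$, the $K$th vector thus has weight at most $2a_k$. By (8), the $K$th vector has weight at most $M_K$ for every $K$.

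**The problem.** For $\alpha\in\{0,1,\dots,\infty\}^m$, define

$$h^\alpha_i=\frac1{s_i(\alpha_i+1)},\qquad \lambda_\alpha=1-2\sum_{i=1}^m\sum_{k<\alpha_i}\epsilon_k,\qquad x(\alpha)=\lambda_\alpha\,(-1,h^\alpha)\in R^{m+1},$$

with $h^\alpha_i=0$ if $\alpha_i=\infty$. Note that $3/4\le\lambda_\alpha\le1$. The points $x(\alpha)$ form a compact set, since they depend continuously on $\alpha$.

Let $X$ be the convex hull of these points and the origin. Let $f$ be the first coordinate and $g$ the remaining $m$ coordinates. Then $g\ge0$ on $X$. The point $x(\infty,\dots,\infty)$ is feasible, so $d\le v\le-3/4$. We start the method with the origin, which is also feasible.

**Lemma 4**: Suppose that an optimal price of least sum is selected at every iteration. Let $\alpha$ be the $K$th vector in the above order, and put $z_i=s_i(\alpha_i)$. Then $d^K=0$, the price $u^K$ is uniquely determined, and

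$$\tfrac34z_i\le u^K_i\le z_i\qquad(i=1,\dots,m). \tag{9}$$

Moreover, $x(\alpha)$ is the unique minimizer of $L(u^K,\cdot)$.

Proof: By induction, $X_K$ consists of the origin and the points $x(\beta)$ with $\beta$ preceding $\alpha$. These $h^\beta$ are strictly positive. Hence $d^K=0$, and the set of optimal prices is

$$U=\{u\ge0\mid uh^\beta\ge1\text{ for all }\beta\text{ preceding }\alpha\}.$$

Let $I=\{i\mid z_i>0\}$. For $i\in I$, define a vector $\alpha^i$ as follows. If $z_l>z_i$, then $\alpha^i_l=\alpha_l$. Otherwise, $\alpha^i_l$ is the largest $k$ with $s_l(k)<z_i$. Each $\alpha^i$ precedes $\alpha$. If $\beta$ precedes $\alpha$, and $z_i$ is the largest scale used by just one of them, then $\beta\le\alpha^i$ componentwise, and so $h^\beta\ge h^{\alpha^i}$. Therefore

$$U=\{u\ge0\mid uh^{\alpha^i}\ge1\text{ for all }i\in I\}.$$

We have $h_i^{\alpha^i}=1/z_i$. For $l\ne i$, the scale $s_l(\alpha_l^i+1)$ exceeds both $z_i$ and $z_l$, so

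$$z_ih_l^{\alpha^i}\le1/R,\qquad z_lh_l^{\alpha^i}\le1/R. \tag{10}$$

Consider any square matrix of order at most $m$ with unit diagonal and other entries in $[0,1/R]$. It is non-singular, and it maps some vector with entries in $[3/4,1]$ to the vector $\mathbf 1$ of ones. Indeed, if $F$ is its off-diagonal part, then $\zeta\mapsto\mathbf 1-F\zeta$ is a contraction that maps this cube into itself.

Apply this fact to the matrix $(z_lh_l^{\alpha^i})_{i,l\in I}$. We obtain a vector $u$ that satisfies (9) and has $uh^{\alpha^i}=1$ for all $i\in I$. Next apply it to the transpose of $(z_ih_l^{\alpha^i})_{i,l\in I}$. We obtain numbers $\pi_i\in[3/4,1]$ such that $\sum_{i\in I}\pi_iz_ih_l^{\alpha^i}=1$ for $l\in I$. For $l\notin I$, the same sum is at most $1/4$, by (10). Complementary slackness now shows that $u$ is the unique minimizer of $|u|$ over $U$. Thus $u^K=u$. (If $I$ is empty, then $u^K=0$.)

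It remains to maximize $-L(u,x(\beta))=\lambda_\beta(1-uh^\beta)$. Since $uh^\alpha\le\sum_i\epsilon_{\alpha_i}\le1/8$, the value at $\beta=\alpha$ exceeds $1/2$. The origin gives the value $0$.

If $\beta_i<\alpha_i$ for some $i$, then $uh^\beta\ge u_i/z_i\ge3/4$, and the value at $\beta$ is at most $1/4$.

If $\beta\ge\alpha$ and $\beta\ne\alpha$, let $\epsilon>0$ be the sum of $\epsilon_{\alpha_i}$ over the $i$ with $\beta_i>\alpha_i$. Then $\lambda_\alpha-\lambda_\beta\ge2\epsilon$ and $0\le u(h^\alpha-h^\beta)\le\epsilon$. The value at $\alpha$ exceeds the value at $\beta$ by

$$(\lambda_\alpha-\lambda_\beta)(1-uh^\alpha)-\lambda_\beta\,u(h^\alpha-h^\beta)\ge\tfrac74\epsilon-\epsilon>0.$$

Since $L(u,\cdot)$ is linear, $x(\alpha)$ is its unique minimizer over $X$. ||

By (9), $|u^K|$ is at most the weight of the $K$th vector, so the run obeys the bound. It never stops, and $d^\infty=0>-3/4\ge d$. This completes the proof of Theorem 2.

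## 5. The General Case

We now drop the assumption that $g\ge0$. For one or two constraints, this does not change the answer.

**Theorem 3**: Let $m\le2$, with no restriction on the signs of the constraint functions. Then (Q) holds if and only if no run that obeys the bound fails.

Proof: If (Q) does not hold, section 4 provides a failing run. For the converse, by Lemma 3, it suffices to label an arbitrary failing run. If $m=1$, then (1) and $u^l\to\infty$ imply $g^j\ge0$ for all $j$, and Lemma 1 applies.

Let $m=2$. Put $t_j=|u^j|$ and discard the finitely many indices with $t_j<1$. Write $u^j=t_j(1-\xi_j,\xi_j)$ and $\gamma_j=g^j_2-g^j_1$. Then

$$u^lg^j/t_l=E_j/t_j+\gamma_j(\xi_l-\xi_j). \tag{11}$$

By the sign of an index $j$ we mean the sign of $\gamma_j$. All counts below refer to indices with $t_j\le e^n$.

*Step 1: indices with $E_j<-100B$.* For these, put $G_j=-E_j/t_j$. By (1), $u^lg^j\ge-B$ for $l>j$. Letting $l\to\infty$ in (11) gives $|\gamma_j|\ge G_j$. Hence the products $G_j|\gamma_j|$ lie in $[e^{-2n},C]$. As in Radzik's analysis of Newton's method [10], we compare these products.

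Take two such indices $j<l$ of the same sign. Put $z=G_l/G_j$ and $\Delta=\operatorname{sign}(\gamma_j)(\xi_l-\xi_j)/G_j$. By (1) and (2), we have $u^lg^j\ge E_l/100$ and $u^jg^l\ge1.01E_j$. Thus (11) gives

$$|\gamma_j|\Delta\ge1-z/100,\qquad|\gamma_l|\Delta\le1.01-z.$$

If $z\le2$, then $\Delta>0$ and $z|\gamma_l/\gamma_j|\le z(1.01-z)/0.98<1/2$. If $z>2$, then $\Delta<0$ and $|\gamma_l|>|\gamma_j|$, so $z|\gamma_l/\gamma_j|>2$. The two products therefore differ by a factor of at least two.

Hence there are $O(n)$ such indices, and we discard them. Every remaining index $j$ satisfies

$$|E_j|\le100B,\qquad u^jg^l\ge-101B\quad\text{for all }l. \tag{12}$$

*Step 2: indices with $t_j|\gamma_j|\le\delta/4$.* If $j<l$ are two of these and $a=t_l/t_j$, then (1), (11) and (12) give $\delta\le100B|a-1|+a\delta/4$. So $a$ is bounded away from $1$. There are $O(n)$ such indices, and we discard them too.

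*Step 3: coordinates.* Put $\tau_j=\log t_j$ and $\beta_j=-\log|\gamma_j|$. For remaining indices $j,l$ of the same sign, let $a=t_l/t_j$ and $s=\gamma_j/\gamma_l>0$. Using (11) twice, we find

$$u^lg^j+as\,u^jg^l=aE_j+sE_l. \tag{13}$$

If $j<l$, substitution of (1) and (2) gives

$$\delta\le(a-1-as)E_j+sE_l+as(f_l-f_j).$$

The right side is small when the vectors $(\tau_j,\beta_j,E_j,f_j)$ and $(\tau_l,\beta_l,E_l,f_l)$ are close. So the distances between these vectors, for indices of one sign, are bounded away from zero. Their last two coordinates are bounded. It follows that each unit square contains $(\tau_j,\beta_j)$ for only $O(1)$ indices.

We have $0\le\tau_j\le n$ and $-C\le\beta_j\le\tau_j+C$. After discarding $O(n\log n)$ more indices, we may assume that

$$0\le\beta_j<\tau_j-2\log n. \tag{14}$$

Among the indices now left, call $p$ a *witness* for $j$ if it has the same sign and

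$$\tau_p\ge\tau_j+7\log n,\qquad\beta_p\le\beta_j-7\log n.$$

The unit grid squares meeting $[0,n]^2$ form $O(n)$ diagonals in the direction $(1,-1)$. Fix a diagonal and a sign. An index without a witness lies within $O(\log n)$ squares of the last square on that diagonal occupied by an index of that sign. Thus $O(n\log n)$ indices have no witness. We discard these, although they may still serve as witnesses for others.

*Step 4: the labels.* Set $y^j=(\tau_j,\beta_j)$ if $\gamma_j>0$, and $y^j=(\beta_j,\tau_j)$ if $\gamma_j<0$. Property (i) follows from step 3. Property (iv) follows from (12) and (14), since

$$\|g^j\|\le|E_j|/t_j+|\gamma_j|\le Ce^{-\beta_j}.$$

Assume the hypothesis of (iii). If the signs of $j$ and $l$ agree, then $a,s\ge n^3$, and (12) and (13) give

$$u^jg^l=E_j/s+E_l/a-u^lg^j/(as)\le Cn^{-3}.$$

If the signs differ, then $\beta_l\ge\tau_j+3\log n$, and the same bound follows from (iv).

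Finally, assume the hypothesis of (ii), with $j<l$. The signs agree, by (14), and $a,s\in[e^{-r},e^r]\subseteq[n^{-2},n^2]$. Let $p$ be a witness for $j$. For $i\in\{j,l\}$, (11) gives

$$u^jg^i=\frac{t_j}{t_p}\,u^pg^i+\frac{\gamma_i}{\gamma_p}\Big(u^jg^p-\frac{t_j}{t_p}E_p\Big).$$

Here $t_j/t_p\le n^{-7}$ and $0<\gamma_i/\gamma_p\le n^{-5}$. By (12), both $E_j$ and $u^jg^l$ are therefore at least $-Cn^{-5}$. Now (1) and (13) give

$$aE_j+sE_l\ge\delta-Cn^{-1}\ge\delta/2$$

for large $n$. Hence $\max\{E_j,E_l\}\ge\delta e^{-r}/4$, which is (ii). ||

With three or more constraints of arbitrary sign, the threshold drops to a power of $K$.

**Theorem 4**: Let $m\ge3$, with no restriction on the signs of the constraint functions or on the choice of optimal prices. Then no run that obeys the bound fails if and only if

$$\liminf_K\ M_K/K^{2/(m-2)}=0.$$

Proof: For sufficiency, we show that a failing run has $O(T^{(m-2)/2})$ prices with $|u^j|\le T$, for $T\ge1$. If the run obeys the bound, this gives $K\le CM_K^{(m-2)/2}$ for all $K$, so the lower limit is positive.

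Let $\epsilon=\min\{1/2,\delta/(20B)\}$. By summation of a geometric series, it suffices to prove the estimate for the indices in a shell $T\le|u^j|\le(1+\epsilon)T$. For these, put

$$\theta_j=T/|u^j|\in[1-\epsilon,1],\qquad p^j=\theta_ju^j,\qquad H_j=\theta_j\big(d^\infty-L(u^j)\big)\ge\delta/2.$$

For $j<l$, inequalities (1) and (2) give

$$\begin{aligned}(p^l-p^j)g^j&\ge H_j+(\theta_l-\theta_j)(d^\infty-f_j)\ge H_j-\delta/20,\\(p^l-p^j)g^l&\le H_j-H_l+(\theta_l-\theta_j)(d^\infty-f_l)\le H_j-H_l+\delta/20.\end{aligned} \tag{15}$$

The components of $p^l-p^j$ sum to zero. We may therefore delete the last component of each $p^j$, and replace $g^j$ in (15) by $\gamma^j=(g^j_i-g^j_m)_{i<m}$. Let $\Gamma>0$ bound $\|\gamma^j\|$ throughout the run. Omit the last index of the shell. For all the others, (15) gives $0.9H_j\le2T\|\gamma^j\|$.

Classify these indices by the position and sign of a component of $\gamma^j$ of largest absolute value, and by the integers $a,a'\ge0$ for which

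$$H\le H_j<1.1H,\qquad G/1.1<\|\gamma^j\|\le G,\qquad\text{where } H=1.1^a\delta/2,\quad G=1.1^{-a'}\Gamma.$$

In a non-empty class, $h=H/G\le3T$. For $j<l$ in one class, (15) gives

$$(p^l-p^j)\Big(\frac{\gamma^j}{\|\gamma^j\|}-\frac{\gamma^l}{\|\gamma^l\|}\Big)\ge0.9h-0.22h\ge h/2.$$

The two normalized vectors agree in the distinguished component. Delete this component from $p^j/T$ and from $\gamma^j/\|\gamma^j\|$, obtaining $y^j\in[0,1]^{m-2}$ and $q^j\in[-1,1]^{m-2}$. Then

$$(y^l-y^j)(q^j-q^l)\ge h/(2T).$$

It follows that the points $y^j-q^j\in[-1,2]^{m-2}$ are at Euclidean distance at least $\sqrt{2h/T}$ from one another. (This change of variables is Minty's [9], and the count resembles Dudley's [3].) The class thus has $O((T/h)^{(m-2)/2})$ members. Since $h=1.1^{a+a'}\delta/(2\Gamma)$, the sum over all classes is $O(T^{(m-2)/2})$, as required.

For necessity, put $r=m-2$, and suppose that $M_K\ge cK^{2/r}$ for all $K$. Let $X$ consist of the cube $[0,1]^r$ and two isolated points, at which $(f,g)=(1,0)$ and $(f,g)=(0,0)$. On the cube, let

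$$f(x)=0,\qquad g(x)=\Big(1-x_1,\ \dots,\ 1-x_r,\ \sum_ix_i^2,\ -1\Big).$$

Then $d=v=0$. We start with the isolated point at which $f=1$.

List the dyadic points of the cube as $y^1,y^2,\dots$, without repetition and with coarser grids first. The distance from $y^K$ to each earlier point is at least $K^{-1/r}/2$. With $y=y^K$ and $t=8K^{2/r}$, set

$$u^K=\Big(2ty_1,\ \dots,\ 2ty_r,\ t,\ 1+t\sum_i(2y_i-y_i^2)\Big)\ge0.$$

On the cube, $L(u^K,x)=t\sum_i(x_i-y_i)^2-1$. This is at least $1$ at $y^1,\dots,y^{K-1}$. By induction, $d^K=1$, the price $u^K$ is optimal in the master problem, and the unique new point is $y^K$. Thus $d^\infty=1>d$, while $|u^K|\le CK^{2/r}$. Multiplying $g$ by $C/c$ and dividing the prices by the same factor gives a failing run that obeys the bound. ||

In this last example all constraint functions but one are non-negative, and the remaining constraint is redundant. So for $m\ge3$, the sign hypothesis of Theorem 2(b) cannot be waived for even one constraint. The example does not use prices of least sum, and we have not determined the threshold for that particular rule when $m\ge3$ and the signs are arbitrary.

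Finally, the sufficiency proofs use the bound only through the inequality $N(\log M_K)\ge K$. It is therefore enough that, for every $K$, some $K$ of the prices have norm at most $M_K$. In this form, a constant sequence $\{M_K\}$ gives back the conclusion $d^\infty=d$ of Theorem 1.
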